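\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{BIBO stability of semilinear systems: a sharp spectral radius
condition for a class of Hilbert space feedback loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

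\begin{abstract}
Hastir, Hosfeld, Schwenninger and Wierzba derived bounded-input
bounded-output (BIBO) stability of a semilinear system from BIBO stability
of an extended linear system, provided that the Lipschitz constant of the
nonlinearity times an $\L^\infty$-gain is less than one. We determine the
optimal replacement for this gain when the nonlinearity maps between complex
Hilbert spaces, and we let it act through unbounded operators. If these
spaces are infinite-dimensional, we assume that the loop is, up to a
smoothing term, a convolution with an operator-valued measure having a
Bochner integrable density. The optimal constant is the supremum of the
spectral radii of the scalar impulse responses of the loop in the algebra of
measures. It can lie strictly between the $\mathrm H^\infty$-norm and the
$\L^\infty$-gain. In the Banach space setting of the original theorem, we
show that any $\L^p$-gain may be used, and that Lipschitz continuity on
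bounded sets with a linear growth bound suffices. We apply the results to
funnel control of a reactor with a nonlinear recycle.
\end{abstract}

\section{Introduction}

This note concerns the question of how large a nonlinearity an
infinite-dimensional linear system tolerates before it loses
\emph{bounded-input bounded-output (BIBO) stability}. The question arises in
\emph{funnel control} \cite{IRS,BLR}, whose feasibility theorems require the
internal dynamics of the plant to map bounded signals to bounded signals.
For linear systems with unbounded control and observation operators, BIBO
stability is studied in \cite{SWZ,AW}.

Hastir, Hosfeld, Schwenninger and Wierzba \cite{HHSW} treat the equation
$\dot x=Ax+Bu+f(x)$ by viewing $f$ as a feedback around an extended linear
system. Their main result \cite[Theorem~4.5]{HHSW} assumes an exponentially
stable semigroup, a BIBO stable extended system, an admissibility condition
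on $B$, and a globally Lipschitz map $f\colon X_\alpha\to X$ with constant
$L$. It gives BIBO stability if $LC_{2,\infty}<1$, where $C_{2,\infty}$ is
the $\L^\infty$-gain of the loop. Among the problems left open there are the
weakening of the global Lipschitz condition and the treatment of
nonlinearities acting through unbounded operators.

For stability of the state, a better condition is known. In finite
dimensions the complex Aizerman conjecture holds, see Hinrichsen and
Pritchard \cite{HiPr}: stability under a ball of complex linear gains
implies stability under the nonlinearities with the same bound. This amounts
to $L\|G\|_{\mathrm H^\infty}<1$ for the transfer function $G$ of the loop.
Input-to-state stability results of this type for well-posed linear systems
are due to Jayawardhana, Logemann and Ryan \cite{JLR} and to Guiver,
Logemann and Opmeer \cite{GLO}. They rest on $\L^2$-estimates. The passage
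from $\L^2$ to $\L^\infty$ is classical for impulse responses that are
suitably decaying functions \cite{Zames,DV}. It is also known for
time-varying difference equations with finitely many delays \cite{BFLP}, and
it is related to Wiener-type lemmas for operators dominated by summable or
integrable kernels \cite{Kurbatov}. However, the impulse response of a BIBO
stable system can be a general finite measure. By the Wiener--Pitt
phenomenon \cite{WP}, the $\mathrm H^\infty$-condition then fails to ensure
BIBO stability even under linear feedback.

We find the exact condition. Let $f$ map between finite-dimensional complex
Hilbert spaces, let the extended system be BIBO stable, and let $h$ be the
impulse response of the loop. Put
\[
 r=\sup_{\|w\|=\|e\|=1}\ \lim_{n\to\infty}
 \big\|\langle hw,e\rangle^{*n}\big\|^{1/n},
\]
where the norm is the total variation. If $Lr<1$, every nonlinearity with
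Lipschitz constant $L$ gives a BIBO stable system. If $Lr\geq1$, a linear
one already destabilizes the loop. Thus the complex Aizerman conjecture
holds for BIBO stability, with no assumption on the decay or the regularity
of $h$. The same threshold is valid in infinite-dimensional Hilbert spaces
under Assumption~\ref{ass:loop}, which covers all Hilbert space systems of
\cite[Theorem~4.5]{HHSW}. Without a singular continuous part one has
$r=\|G\|_{\mathrm H^\infty}$, and sufficiency is then close to the works
cited above. To our knowledge, the general result is new even for scalar
loops.

The proof constructs a norm on $\L^\infty$ that is equivalent to the usual
one, respects pointwise inequalities, and gives the loop a gain close to
$r$. Renorming to capture a spectral radius is an old idea, see \cite{RS}.
The new ingredient is to average the squared signal against a compound
Poisson distribution built from $h$. To estimate the resulting norm we use
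two known tools, which we prove in the form needed: the Fock space expansion
of Poisson averages (cf.\ \cite{LP}), and an identity of Newman and Shapiro
\cite{NS} in Bargmann's space \cite{Bargmann}.

Section~\ref{sec:def} fixes the class of systems. Section~\ref{sec:norms}
contains a small-gain argument in monotone norms, valid in Banach spaces.
The main theorem is proved in Section~\ref{sec:main}.
Section~\ref{sec:interp} returns to the setting of \cite{HHSW},
Section~\ref{sec:funnel} treats funnel control, and Section~\ref{sec:ccl}
lists what remains open.

\section{Semilinear state space systems and BIBO stability}\label{sec:def}

Let $U,W,X,Y,Z$ be complex Banach spaces with $W,Z\neq\{0\}$. Functions on
$\Rp$ are extended by zero to negative times. We write $\|v\|_p$ for the
norm of $\L^p(\Rp;W)$ and $\|v\|_{\infty,t}$ for that of
$\L^\infty([0,t];W)$. Without a subscript, $\|v\|$ is the function
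$t\mapsto\|v(t)\|$. Inequalities between functions hold almost everywhere.

Let $\Sigma$ be a system node in the sense of \cite{Staffans} with input
space $U\times W$, state space $X$ and output space $Y\times Z$. We call it
the \emph{extended linear system}. Let $f\colon\Rp\times Z\to W$ be strongly
measurable in the first variable and continuous in the second. The pair
$(\Sigma,f)$ stands for
\begin{equation}\label{eq:sys}
 \dot x=Ax+Bu+B_fv,\quad x(0)=0,\qquad
 \begin{bmatrix}y\\ z\end{bmatrix}
 =C\&D\begin{bmatrix}x\\ u\\ v\end{bmatrix},\qquad
 v(t)=f(t,z(t)).
\end{equation}
The systems of \cite{HHSW} are those with $W=X$, $B_f=I$ and $z=x$. Here
$B_f$ and the operator producing $z$ may both be unbounded.

\emph{Throughout, $\Sigma$ is assumed to be $\L^\infty$-BIBO stable}
\cite[Definition~3.1]{SWZ}. This means that for locally bounded inputs its
generalised outputs are
\begin{equation}\label{eq:io}
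 y=H_{11}u+H_{12}v,\qquad z=H_{21}u+Hv,
\end{equation}
with linear, causal, shift-invariant operators that are bounded for
$\|\cdot\|_{\infty,t}$, uniformly in $t$. We call $H$ the \emph{loop
operator} and denote its norm on $\L^\infty$ by $\|H\|_\infty$. No stability
of the semigroup is assumed.

\begin{definition}[Solutions]\label{def:sol}
A \emph{solution} of $(\Sigma,f)$ on $[0,t]$ is a generalised solution of
$\Sigma$ with $x(0)=0$ such that $u$ and $v$ are essentially bounded and
$v=f(\cdot,z)$ on $[0,t]$. It is \emph{global} if this holds for every
$t>0$.
\end{definition}

\begin{definition}[$\L^\infty$-BIBO stability, after \cite{HHSW}]
The system $(\Sigma,f)$ is \emph{$\L^\infty$-BIBO stable} if every
$u\in\L^\infty_{\rm loc}(\Rp;U)$ admits a global solution, and if for each
$c_U>0$ there is $c_Y>0$ such that $\|u\|_{\infty,t}<c_U$ implies
$\|y\|_{\infty,t}<c_Y$ for all global solutions and all $t>0$.
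\end{definition}

Given $L>0$ and $c\geq0$, we use the growth condition
\begin{equation}\label{eq:growth}
 \|f(t,z)\|\leq L\|z\|+c
\end{equation}
and the stronger Lipschitz condition
\begin{equation}\label{eq:lip}
 \|f(t,z_1)-f(t,z_2)\|\leq L\|z_1-z_2\|,\qquad \|f(t,0)\|\leq c,
\end{equation}
each for all values of the arguments.

An unstable loop need not be visible in $y$. Statements on necessity
therefore refer to the system in which $U=W$, $Y=Z$ and all four operators
in \eqref{eq:io} equal $H$, that is,
\begin{equation}\label{eq:test}
 y=z=H\big(u+f(\cdot,z)\big).
\end{equation}

Finally, let $\M$ be the commutative Banach algebra of complex Borel
measures on $\Rp$, with convolution and the total variation norm. Powers and
exponentials of measures are taken in $\M$, and $\hat\omega$ is the Laplace
transform of $\omega\in\M$. The spectral radius
$\rho(\omega)=\lim_n\|\omega^n\|^{1/n}$ is a seminorm on $\M$, and
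\[
 |\hat\omega(s)|\leq\rho(\omega)\leq\|\omega\|,\qquad\operatorname{Re}s\geq0.
\]
The space $\L^1(\Rp)$ is an ideal of $\M$. Convolution with $\omega$ has
norm $\|\omega\|$ on $\L^\infty(\Rp)$, and hence spectral radius
$\rho(\omega)$ there.

\section{Nonlinear feedback and monotone norms}\label{sec:norms}

Conditions \eqref{eq:growth} and \eqref{eq:lip} hold pointwise in time. A
small-gain argument can therefore use any norm that respects pointwise
inequalities.

\begin{definition}[Monotone gain]
A \emph{monotone norm} is a norm $N$ on $\L^\infty(\Rp)$, equivalent to
$\|\cdot\|_\infty$, such that $|\varphi|\leq|\psi|$ implies
$N(\varphi)\leq N(\psi)$. For vector-valued $v$ we put $N(v)=N(\|v\|)$. The
\emph{monotone gain} of $H$ is
\[
 \gamma(H)=\inf_N\ \sup_{v\neq0}\frac{N(Hv)}{N(v)},
\]
where $N$ runs through all monotone norms. In particular,
$\gamma(H)\leq\|H\|_\infty$.
\end{definition}

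\begin{prop}\label{prop:smallgain}
Let $L\gamma(H)<1$. There is a constant $K$, depending only on $\Sigma$ and
$L$, with the following properties.
\begin{enumerate}
\item If $f$ satisfies \eqref{eq:growth}, every solution on $[0,t]$ obeys
\begin{equation}\label{eq:bibo}
 \|y\|_{\infty,t}+\|z\|_{\infty,t}\leq K(\|u\|_{\infty,t}+c).
\end{equation}
\item If $f$ satisfies \eqref{eq:lip}, each locally bounded input has a
unique global solution, and any two solutions obey
$\|y_1-y_2\|_{\infty,t}\leq K\|u_1-u_2\|_{\infty,t}$ for all $t>0$.
\item Let $f$ satisfy \eqref{eq:growth} and be Lipschitz in $z$ on bounded
subsets of $\Rp\times Z$. If the norm of $H$ on $\L^\infty([0,\tau];W)$
tends to $0$ as $\tau\to0$, each locally bounded input has a unique global
solution.
\end{enumerate}
In cases 2 and 3, $(\Sigma,f)$ is $\L^\infty$-BIBO stable.
\end{prop}

\begin{proof}
Choose a monotone norm $N$ and $\theta<1/L$ with $N(Hv)\leq\theta N(v)$ for
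all $v$. Let $P_t$ be multiplication by $\one_{[0,t]}$.

1. By causality, $P_tz=P_tH_{21}P_tu+P_tHP_tv$. Monotonicity gives
\[
 N(P_tz)\leq N(H_{21}P_tu)+\theta LN(P_tz)+\theta cN(\one).
\]
Since $\theta L<1$ and $N$ is equivalent to $\|\cdot\|_\infty$, this bounds
$z$. The bound on $y$ follows from \eqref{eq:io} and \eqref{eq:growth}.

2. The map $z\mapsto P_t(H_{21}u+Hf(\cdot,z))$ is a contraction on
$P_t\L^\infty(\Rp;Z)$ for the norm $N$, with constant $\theta L$. Its fixed
points for different $t$ are consistent by causality. The estimate follows
as in 1, applied to differences.

3. Fix $u$, $t$ and $R>K(\|u\|_{\infty,t}+c)$. Let $f_R$ be the composition
of $f$ with the radial retraction of $Z$ onto the ball of radius $R$. Then
$f_R$ satisfies \eqref{eq:growth}, and on $[0,t]\times Z$ it is Lipschitz in
$z$ with some constant $L_R>0$. Choose $\tau$ such that $H$ has norm less
than $1/L_R$ on $\L^\infty([0,\tau];W)$. By causality and shift-invariance,
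the contraction principle applies on successive intervals of length $\tau$.
It gives a unique solution of $(\Sigma,f_R)$ on $[0,t]$. By 1, all solutions
of $(\Sigma,f_R)$ and of $(\Sigma,f)$ satisfy $\|z\|_{\infty,t}<R$. Hence
the two systems have the same solutions on $[0,t]$.
\end{proof}

\begin{remark}\label{rem:real}
If $\Sigma$ is the complexification of a real system, the same proof works
for real signals and for $f$ defined only on the real spaces. All
sufficient conditions below thus apply to real systems.
\end{remark}

We build monotone norms from averages. For a probability measure $\nu$ on
$\Rp$ and $1\leq p<\infty$, put
\[
 \|v\|_{\nu,p}=\big\|\,\nu*\|v\|^p\,\big\|_\infty^{1/p},\qquad
 \|v\|_\nu=\|v\|_{\nu,2}.
\]
This seminorm respects pointwise inequalities, and
\begin{equation}\label{eq:atom}
 \nu(\{0\})^{1/p}\|v\|_\infty\leq\|v\|_{\nu,p}\leq\|v\|_\infty .
\end{equation}
Let $\omega\in\M$ be positive and $\|z\|\leq\omega*\|v\|$. H\"older's
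inequality and commutativity of convolution give
\begin{equation}\label{eq:young}
 \|z\|^p\leq\|\omega\|^{p-1}\,\omega*\|v\|^p,\qquad
 \|z\|_{\nu,p}\leq\|\omega\|\,\|v\|_{\nu,p}.
\end{equation}
We write $\nu_\beta=\beta\e^{-\beta s}\d s$ for $\beta>0$, and $\|H\|_p$ for
the $\L^p$-gain of $H$ on $\L^p\cap\L^\infty$.

\begin{lemma}\label{lem:exp}
Let $1\leq p<\infty$ and $\eps>0$.
\begin{enumerate}
\item Suppose that $\|Hv\|^p\leq\m*\|v\|^p$ for some positive $\m\in\M$ and
all $v\in\L^\infty(\Rp;W)$. Then $\|H\|_p<\infty$, and there is $\beta>0$
such that $\|Hv\|_{\nu_\beta,p}\leq(\|H\|_p+\eps)\|v\|_{\nu_\beta,p}$ for all
bounded $v$.
\item If $0\leq\kappa\in\L^1(\Rp)$ and $\beta>0$, there is $c_1>0$ such that
for all bounded $v$,
\[
 \big\|\kappa*\|v\|^p\big\|_\infty^{1/p}
 \leq\eps\|v\|_\infty+c_1\|v\|_{\nu_\beta,p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Integration gives $\|H\|_p\leq\|\m\|^{1/p}$. For $a>0$ let $\m_a$ be the
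restriction of $\m$ to $(a,\infty)$, and put
$\varphi=(\m_a*\|v\|^p)^{1/p}$. Fix $t,R>0$ and let $J=[t-R-a,t]$. On
$[t-R,t]$ we have $\|H(v-\one_Jv)\|\leq\varphi$. Therefore
\begin{equation}\label{eq:window}
 \|Hv\|_{\L^p[t-R,t]}\leq\|H\|_p\|v\|_{\L^p[t-R-a,t]}
 +\|\varphi\|_{\L^p[t-R,t]} .
\end{equation}
For $\psi\geq0$, Fubini's theorem gives
\[
 \int_0^\infty\beta^2\e^{-\beta R}\int_{t-R}^t\psi(s)\d s\d R
 =(\nu_\beta*\psi)(t).
\]
With lower limit $t-R-a$ in place of $t-R$, the left-hand side is at most
$\e^{\beta a}(\nu_\beta*\psi)(t)$. Take the norm of \eqref{eq:window} in
$\L^p(\beta^2\e^{-\beta R}\d R)$ and then the supremum over $t$. This yields
\[
 \|Hv\|_{\nu_\beta,p}\leq
 \big(\e^{\beta a/p}\|H\|_p+\|\m_a\|^{1/p}\big)\|v\|_{\nu_\beta,p}.
\]
Choose first $a$ large and then $\beta$ small.

2. By dominated convergence, there is $c_1$ with
$\int_0^\infty(\kappa(s)-c_1^p\beta\e^{-\beta s})_+\d s\leq\eps^p$. Then
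$\kappa*\|v\|^p\leq\eps^p\|v\|_\infty^p+c_1^p\|v\|_{\nu_\beta,p}^p$.
\end{proof}

\begin{prop}\label{prop:Lp}
Let $1\leq p<\infty$ and $0\leq\kappa\in\L^1(\Rp)$. If
$\|Hv\|^p\leq\kappa*\|v\|^p$ for all bounded $v$, then
$\gamma(H)\leq\|H\|_p$.
\end{prop}

\begin{proof}
Given $\eps>0$, take $\beta$ and then $c_1$ from Lemma~\ref{lem:exp}. Put
$\eta=\eps/c_1$ and $N=\|\cdot\|_{\nu_\beta,p}+\eta\|\cdot\|_\infty$. This is
a monotone norm, and
\[
 N(Hv)\leq(\|H\|_p+2\eps)\|v\|_{\nu_\beta,p}+\eta\eps\|v\|_\infty
 \leq(\|H\|_p+2\eps)N(v).\qedhere
\]
\end{proof}

\section{The sharp condition for nonlinearities between Hilbert spaces}
\label{sec:main}

In this section $W$ and $Z$ are Hilbert spaces, with inner products linear
in the first argument. The spaces $U,X,Y$ remain arbitrary.

We use the following result
\cite[Theorems~3.4 and~3.5, Proposition~3.10]{SWZ}. The input-output map of
an $\L^\infty$-BIBO stable system node with finite-dimensional input and
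output spaces is the convolution with a matrix of measures in $\M$, whose
Laplace transform agrees with the transfer function on a right half-plane.
Restrict the input $v$ of $\Sigma$ to multiples of $w\in W$, and pair the
output $z$ with $e\in Z$. We obtain a unique $h_{w,e}\in\M$ with
\[
 \langle H(\xi w),e\rangle=h_{w,e}*\xi,\qquad\xi\in\L^\infty(\Rp).
\]
The map $(w,e)\mapsto h_{w,e}$ is bounded and sesquilinear. The transfer
function $G$ of the loop is given on $\operatorname{Re}s\geq0$ by
$\langle G(s)w,e\rangle=\hat h_{w,e}(s)$, and $\|G\|_{\mathrm H^\infty}$
denotes its supremum norm there. We define
\[
 r(H)=\sup\{\rho(h_{w,e}):\|w\|=\|e\|=1\}.
\]
For unit vectors we have $|h_{w,e}*\xi|\leq\|H(\xi w)\|$. A spectral radius
is bounded by the operator norm for any equivalent norm, so
\begin{equation}\label{eq:chain}
 \|G\|_{\mathrm H^\infty}\leq r(H)\leq\gamma(H)\leq\|H\|_\infty .
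\end{equation}

\begin{assumption}\label{ass:loop}
The loop operator is a sum $H=H_1+H_2$ such that for all bounded $v$,
\[
 (H_1v)(t)=\int_{\Rp}k(s)v(t-s)\d\mu(s),\qquad
 \|H_2v\|^2\leq\kappa*\|v\|^2 .
\]
Here $\mu\in\M$ is positive and nonzero,
$k\colon\Rp\to\mathcal L(W,Z)$ is Bochner integrable with respect to $\mu$,
and $0\leq\kappa\in\L^1(\Rp)$.
\end{assumption}

\begin{remark}\label{rem:auto}
If $W$ and $Z$ are finite-dimensional, the assumption always holds with
$H_2=0$, by the quoted result and the Radon--Nikodym theorem. In general,
$H_1$ accounts for feedthrough, delays and singular continuous parts. By
\eqref{eq:young}, $H_2$ may be the convolution with any strongly measurable
operator function whose norm has an integrable majorant.
\end{remark}

Under Assumption~\ref{ass:loop}, \eqref{eq:young} provides a positive
$\m\in\M$ with
\begin{equation}\label{eq:dom}
 \|Hv\|^2\leq\m*\|v\|^2,\qquad v\in\L^\infty(\Rp;W).
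\end{equation}

\begin{lemma}\label{lem:L2}
Under Assumption~\ref{ass:loop}, $\|H\|_2\leq\|G\|_{\mathrm H^\infty}$.
Moreover, for unit vectors $w,e$, the measure
$g_{w,e}=h_{w,e}-\langle k(\cdot)w,e\rangle\mu$ belongs to $\L^1(\Rp)$.
\end{lemma}

\begin{proof}
Let $v=\sum_i\xi_iw_i$ be an integrable simple function. By \eqref{eq:dom},
$Hv\in\L^2$. For each $e\in Z$ we have
$\langle Hv,e\rangle=\sum_ih_{w_i,e}*\xi_i$, and hence
$\langle\widehat{Hv},e\rangle=\langle G\hat v,e\rangle$ almost everywhere on
the imaginary axis. The function $Hv$ takes its values in a separable closed
subspace. Letting $e$ run through a countable dense subset of its unit ball,
we get $\|\widehat{Hv}\|\leq\|G\|_{\mathrm H^\infty}\|\hat v\|$. Plancherel's
theorem gives $\|Hv\|_2\leq\|G\|_{\mathrm H^\infty}\|v\|_2$. This extends to
$\L^2\cap\L^\infty$ by density, because $\|H\|_2<\infty$.

For $\xi\in\mathcal C_c((0,\infty))$ we have
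$|g_{w,e}*\xi|^2\leq\kappa*|\xi|^2$. This holds everywhere, as both sides
are continuous. Given $\varphi\in\mathcal C_c(\mathbb R)$, take
$\xi=\varphi(t-\cdot)$ with $t$ large and evaluate at $t$. We find
$|\int\varphi\d g_{w,e}|^2\leq\int|\varphi|^2\kappa\d s$. By the Riesz
representation theorem, $g_{w,e}=\psi\kappa\d s$ for some
$\psi\in\L^2(\kappa\d s)$.
\end{proof}

The next lemma is the central step. It uses the compound Poisson
distributions
\[
 \pi_\lambda=\e^{-\lambda\|\mu\|}\exp(\lambda\mu),\qquad\lambda\geq1.
\]
Since $\pi_\lambda(\{0\})\geq\e^{-\lambda\|\mu\|}$, each
$\|\cdot\|_{\pi_\lambda}$ is a monotone norm by \eqref{eq:atom}. For large
$\lambda$, the lemma controls one application of an operator-valued
convolution by high powers of finitely many scalar ones.

\begin{lemma}\label{lem:poisson}
Let $\varphi_1,\dots,\varphi_m$ be orthonormal in $\L^2(\mu)$, let
$\omega_i=\varphi_i\mu$ and $Q_i\in\mathcal L(W,Z)$, and put
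$H_0v=\sum_{i=1}^mQ_i(\omega_i*v)$. For every $\eps>0$ there are finitely
many pairs of unit vectors $(w_j,e_j)$ such that the measures
$q_j=\sum_i\langle Q_iw_j,e_j\rangle\omega_i$ have the following property.
For all $\theta>0$ and integers $n\geq1$ there is $c_2>0$ with
\begin{equation}\label{eq:poisson}
 \|H_0v\|_{\pi_\lambda}\leq(1+\eps)\Big(\theta\|v\|_{\pi_\lambda}
 +\theta^{1-n}\sum_j\|q_j^n*v\|_{\pi_\lambda}\Big)
 +\frac{c_2}{\sqrt\lambda}\|v\|_{\pi_\lambda}
\end{equation}
for all $\lambda\geq1$ and $v\in\L^\infty(\Rp;W)$.
\end{lemma}

\begin{proof}
We represent signals by bounded Borel functions with separable range, so
that their convolutions with measures are defined at every point. Fix
$t\geq0$ and $\lambda\geq1$.

\emph{Step 1: expansion of the Poisson average.}
Extend $\varphi_1,\dots,\varphi_m$ to an orthonormal basis $(\varphi_i)$ of
the separable space $\L^2(\mu)$, and put $\omega_i=\varphi_i\mu\in\M$ for all
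$i$. Apply Parseval's identity in $\L^2(\mu^{\otimes l};W)$ to the function
$(s_1,\dots,s_l)\mapsto v(t-s_1-\dots-s_l)$, using the products of the
functions $\overline{\varphi_i}$ as a basis. This gives
\[
 (\mu^l*\|v\|^2)(t)=\sum_{i_1,\dots,i_l}
 \|(\omega_{i_1}*\dots*\omega_{i_l}*v)(t)\|^2 .
\]
For a finitely supported multi-index $\mathbf a$, write
$\omega^{\mathbf a}=\omega_1^{a_1}*\omega_2^{a_2}*\cdots$. Convolution is
commutative, and each $\mathbf a$ with $|\mathbf a|=l$ arises from
$l!/\mathbf a!$ tuples. Hence
\begin{equation}\label{eq:fock}
 (\exp(\lambda\mu)*\|v\|^2)(t)=\sum_{\mathbf a}
 \frac{\lambda^{|\mathbf a|}}{\mathbf a!}\|(\omega^{\mathbf a}*v)(t)\|^2 .
\end{equation}

For Hilbert space valued functions on $\mathbb C^m$, let
$\langle\cdot,\cdot\rangle_\Gamma$ and $\|\cdot\|_\Gamma$ be the $\L^2$ inner
product and norm for the Gaussian density
$(\lambda/\pi)^m\e^{-\lambda|\zeta|^2}$. The monomials $\zeta^{\mathbf a}$
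are orthogonal, with squared norm $\mathbf a!\,\lambda^{-|\mathbf a|}$.
Define
\[
 F_v(\zeta)=\sum_{\mathbf a\in\mathbb N_0^m}
 \frac{\lambda^{|\mathbf a|}\zeta^{\mathbf a}}{\mathbf a!}
 (\omega^{\mathbf a}*v)(t),\qquad
 D_i=\frac1\lambda\frac{\partial}{\partial\zeta_i}.
\]
The function $F_v$ is entire of exponential type, and
$D_iF_v=F_{\omega_i*v}$ for $i\leq m$. Separating the first $m$ entries of
the multi-index in \eqref{eq:fock}, we obtain
\begin{equation}\label{eq:split}
 (\pi_\lambda*\|v\|^2)(t)=\e^{-\lambda\|\mu\|}\sum_{\mathbf b}
 \frac{\lambda^{|\mathbf b|}}{\mathbf b!}
 \|F_{\omega^{\mathbf b}*v}\|_\Gamma^2,
\end{equation}
where $\mathbf b$ runs through the multi-indices with $b_1=\dots=b_m=0$. The
same formula holds for $Z$-valued signals.

\emph{Step 2: two Gaussian estimates.}
For entire functions $F,E$ of exponential type, integration by parts gives
\begin{equation}\label{eq:adj}
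 \langle D_iF,E\rangle_\Gamma=\langle\bar\zeta_iF,E\rangle_\Gamma
 =\langle F,\zeta_iE\rangle_\Gamma .
\end{equation}
Put $Q(\zeta)=\sum_i\zeta_iQ_i$ and $E=\sum_iQ_iD_iF_v=F_{H_0v}$. By
\eqref{eq:adj}, $\|E\|_\Gamma^2=\langle Q(\bar\zeta)F_v,E\rangle_\Gamma$.
Thus
\begin{equation}\label{eq:proj}
 \|F_{H_0v}\|_\Gamma\leq\|Q(\bar\zeta)F_v\|_\Gamma .
\end{equation}
Next let $\ell$ be a linear form on $\mathbb C^m$ with Euclidean norm
$|\ell|$, and put $P(\zeta)=\overline{\ell(\bar\zeta)}$. By \eqref{eq:adj},
$\ell(D)$ is adjoint to multiplication by $P$. Also
$\ell(D)P=|\ell|^2/\lambda$. Leibniz's rule now yields the Newman--Shapiro
identity
\begin{align}
 \|\ell(\bar\zeta)^nF\|_\Gamma^2
 &=\langle\ell(D)^n(P^nF),F\rangle_\Gamma\nonumber\\
 &=\sum_{l=0}^n\binom nl\frac{n!}{(n-l)!}\frac{|\ell|^{2l}}{\lambda^l}
   \langle P^{n-l}\ell(D)^{n-l}F,F\rangle_\Gamma\nonumber\\
 &=\sum_{l=0}^n\binom nl^2l!\,\frac{|\ell|^{2l}}{\lambda^l}
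   \|\ell(D)^{n-l}F\|_\Gamma^2 .\label{eq:NS}
\end{align}

\emph{Step 3: reduction to scalar measures.}
The seminorm $\zeta\mapsto\|Q(\zeta)\|$ on $\mathbb C^m$ is the supremum of
$|\langle Q(\zeta)w,e\rangle|$ over unit vectors $w,e$. Modulo its kernel,
its unit sphere is compact. So there are finitely many forms
$\ell_j(\zeta)=\langle Q(\zeta)w_j,e_j\rangle$, depending only on $Q$ and
$\eps$, with $\|Q(\zeta)\|\leq(1+\eps)\max_j|\ell_j(\zeta)|$ for all $\zeta$.
Since $s^2\leq\theta^2+\theta^{2-2n}s^{2n}$ for $s\geq0$,
\[
 \|Q(\zeta)\|^2\leq(1+\eps)^2
 \Big(\theta^2+\theta^{2-2n}\sum_j|\ell_j(\zeta)|^{2n}\Big),
 \qquad\zeta\in\mathbb C^m .
\]
Insert this into \eqref{eq:proj}, and use \eqref{eq:NS} together with
$\ell_j(D)F_v=F_{q_j*v}$. The result is
\[
 \|F_{H_0v}\|_\Gamma^2\leq(1+\eps)^2\Big(\theta^2\|F_v\|_\Gamma^2
 +\theta^{2-2n}\sum_j\sum_{l=0}^n\binom nl^2l!\,
 \frac{|\ell_j|^{2l}}{\lambda^l}\|F_{q_j^{n-l}*v}\|_\Gamma^2\Big).
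\]
Apply this to each $\omega^{\mathbf b}*v$ and sum with the weights in
\eqref{eq:split}. Convolution with $\omega^{\mathbf b}$ commutes with $H_0$
and with convolution by $q_j$. We therefore get the same inequality with
every term $\|F_\psi\|_\Gamma^2$ replaced by $(\pi_\lambda*\|\psi\|^2)(t)$.
Now take the essential supremum over $t$. By \eqref{eq:young}, the terms
with $l\geq1$ contribute at most $c_2^2\lambda^{-1}\|v\|_{\pi_\lambda}^2$,
where $c_2$ is independent of $\lambda\geq1$ and $v$. Taking square roots
gives \eqref{eq:poisson}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be $\L^\infty$-BIBO stable, let $W$ and $Z$ be complex Hilbert
spaces, and let Assumption~\ref{ass:loop} hold. Then
\[
 \gamma(H)=r(H),
\]
and the following statements hold for every $L>0$.
\begin{enumerate}
\item If $Lr(H)<1$, all conclusions of Proposition~\ref{prop:smallgain}
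hold. In particular, under \eqref{eq:growth} every solution satisfies
\[
 \|y\|_{\infty,t}\leq K(\|u\|_{\infty,t}+c),
\]
and under \eqref{eq:lip} the system $(\Sigma,f)$ is $\L^\infty$-BIBO stable
with a globally Lipschitz input-output map.
\item If $Lr(H)\geq1$, there is a piecewise constant function
$\Delta\colon\Rp\to\mathcal L(Z,W)$, with values of rank at most one and
norm at most $L$, such that \eqref{eq:test} with $f(t,z)=\Delta(t)z$ is not
$\L^\infty$-BIBO stable. If $Lr(H)>1$, or if $W$ and $Z$ are
finite-dimensional, $\Delta$ can be chosen constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $r=r(H)$. By \eqref{eq:chain} and Proposition~\ref{prop:smallgain},
the identity and statement~1 both follow from $\gamma(H)\leq r$. Fix
$\eps>0$ and put $\theta=r+2\eps$. By \eqref{eq:chain}, \eqref{eq:dom} and
Lemmas~\ref{lem:exp} and~\ref{lem:L2}, there is $\beta>0$ with
\begin{equation}\label{eq:first}
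 \|Hv\|_{\nu_\beta}\leq(r+\eps)\|v\|_{\nu_\beta}.
\end{equation}

Choose a simple function $k_0$ with $\int\|k-k_0\|\d\mu\leq\eps$. Write
$k_0=\sum_{i=1}^m\varphi_iQ_i$, where the $\varphi_i$ are normalized
indicator functions of disjoint sets of positive measure. Let $H_0$,
$(w_j,e_j)$ and $q_j$ be as in Lemma~\ref{lem:poisson}, and let
$g_j=g_{w_j,e_j}\in\L^1(\Rp)$ be as in Lemma~\ref{lem:L2}. Then
$\|h_{w_j,e_j}-(q_j+g_j)\|\leq\eps$, so that
\[
 \rho(q_j+g_j)\leq r+\eps<\theta .
\]
Hence we can fix $n$ with $\sum_j\|(q_j+g_j)^n\|\leq\eps\theta^n$. Since
$\L^1(\Rp)$ is an ideal, $\tilde g_j=q_j^n-(q_j+g_j)^n$ lies in $\L^1(\Rp)$.
Next fix $\lambda\geq1$ with $c_2/\sqrt\lambda\leq\eps$. By
\eqref{eq:young}, $\|(H_1-H_0)v\|_{\pi_\lambda}\leq\eps\|v\|_{\pi_\lambda}$.
Combining this with \eqref{eq:poisson}, \eqref{eq:atom} and
\eqref{eq:young}, we get
\[
 \|Hv\|_{\pi_\lambda}\leq\big((1+\eps)^2\theta+2\eps\big)\|v\|_{\pi_\lambda}
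 +\|H_2v\|_\infty+(1+\eps)\theta^{1-n}\sum_j\|\tilde g_j*v\|_\infty .
\]
The last two terms together are at most
$\|\tilde\kappa*\|v\|^2\|_\infty^{1/2}$, where $\tilde\kappa$ is a constant
multiple of $\kappa+\sum_j|\tilde g_j|$. Apply part~2 of Lemma~\ref{lem:exp}
with $\eps\e^{-\lambda\|\mu\|/2}$ in place of $\eps$, and use
\eqref{eq:atom}. This gives $c_1>0$ with
\begin{equation}\label{eq:second}
 \|Hv\|_{\pi_\lambda}\leq\theta'\|v\|_{\pi_\lambda}+c_1\|v\|_{\nu_\beta},
 \qquad\theta'=(1+\eps)^2\theta+3\eps .
\end{equation}
Consider the monotone norm
\[
 N=\|\cdot\|_{\nu_\beta}+\frac{\eps}{c_1}\|\cdot\|_{\pi_\lambda}.
\]
As $r+2\eps\leq\theta'$, estimates \eqref{eq:first} and \eqref{eq:second}
give $N(Hv)\leq\theta'N(v)$. Since $\theta'\to r$ as $\eps\to0$, we conclude
that $\gamma(H)\leq r$.

We turn to statement~2. Let $w,e$ be unit vectors such that $h=h_{w,e}$
satisfies $\rho(h)>0$. Convolution with $h$ on $\L^\infty(\Rp)$ has a
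spectral value $\sigma$ with $|\sigma|=\rho(h)$. It lies on the boundary of
the spectrum and is therefore an approximate eigenvalue. Put
\[
 b=\min\{L\rho(h),1\}/\sigma,\qquad\Delta_0=b\langle\cdot,e\rangle w .
\]
Then $\|\Delta_0\|\leq L$, and $v-\Delta_0Hv=(\xi-b\,h*\xi)w$ for
$v=\xi w$. Using approximate eigenvectors $\xi$, we see that
\[
 \inf_{\|v\|_\infty=1}\|v-\Delta_0Hv\|_\infty\leq(1-L\rho(h))_+ .
\]
As $Lr\geq1$, there are thus rank one operators $\Delta_n$ and signals $v_n$
with
\[
 \|\Delta_n\|\leq L,\qquad\|v_n\|_\infty=1,\qquad
 \|v_n-\Delta_nHv_n\|_\infty\leq1/n .
\]

Suppose first that $L\rho(h_{w,e})\geq1$ for some pair of unit vectors. This
is the case if $Lr>1$. It is also the case in finite dimensions, where the
supremum defining $r$ is attained by continuity. We can then take all
$\Delta_n$ equal to one operator $\Delta$. The signals $z_n=Hv_n$ and
$u_n=v_n-\Delta z_n$ solve \eqref{eq:test}, with $\|u_n\|_\infty\leq1/n$ and
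$L\|z_n\|_\infty\geq1-1/n$. The solutions $(nu_n,nz_n)$ rule out BIBO
stability.

In the remaining case choose $\tau_n,a_n\geq1$ with
$\|v_n\|_{\infty,\tau_n}\geq1/2$ and $L^2\m([a_n,\infty))\leq n^{-2}$. Put
$t_1=0$, $t_{n+1}=t_n+\tau_n+a_n$ and $I_n=[t_n,t_n+\tau_n]$. Let
$\Delta(t)=\Delta_n$ on $I_n$, and $\Delta(t)=0$ outside these intervals.
Define
\[
 \tilde v_n=\one_{I_n}v_n(\cdot-t_n),\qquad z_n=H\tilde v_n,\qquad
 u_n=\tilde v_n-\Delta z_n .
\]
Again $(u_n,z_n)$ solves \eqref{eq:test}. On $I_n$ we have $\|u_n\|\leq1/n$
by causality and shift-invariance. On $[t_{n+1},\infty)$ the same bound
follows from \eqref{eq:dom}, and elsewhere $u_n=0$. Moreover,
$L\|z_n\|_\infty\geq1/2-1/n$. We conclude as before.
\end{proof}

In view of Remark~\ref{rem:auto}, the theorem contains the complex Aizerman
property for all BIBO stable loops with finitely many channels.

\begin{cor}\label{cor:aizerman}
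Let $W$ and $Z$ be finite-dimensional complex Hilbert spaces and $L>0$. The
following are equivalent.
\begin{enumerate}
\item $Lr(H)<1$.
\item System \eqref{eq:test} is $\L^\infty$-BIBO stable for every
$f\in\mathcal L(Z,W)$ with $\|f\|\leq L$.
\item System \eqref{eq:test} is $\L^\infty$-BIBO stable for every $f$
satisfying \eqref{eq:lip} with some $c\geq0$.
\end{enumerate}
\end{cor}

\begin{cor}\label{cor:circle}
Let the assumptions of Theorem~\ref{thm:main} hold. If no $h_{w,e}$ has a
singular continuous part, then $\gamma(H)=r(H)=\|G\|_{\mathrm H^\infty}$.
\end{cor}

\begin{proof}
A measure $\omega\in\M$ without singular continuous part is invertible if
$\inf_{\operatorname{Re}s\geq0}|\hat\omega(s)|>0$, see
\cite[Section~4.18]{HiPh}. For unit vectors $w,e$, this applies to
$\sigma\delta_0-h_{w,e}$ whenever $|\sigma|>\|G\|_{\mathrm H^\infty}$. Hence
$r(H)\leq\|G\|_{\mathrm H^\infty}$, and \eqref{eq:chain} gives equality.
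\end{proof}

In general, neither of the two classical gains gives the threshold.

\begin{example}\label{ex:WP}
We use a standard construction for the Wiener--Pitt phenomenon. Let
$P\subset[0,1/4]$ be a nonempty perfect set that is linearly independent
over $\mathbb Q$. Let $\omega$ be a symmetric probability measure without
atoms on $P\cup(-P)$. The convolution powers
$\delta_0,\omega,\omega^2,\dots$ on $\mathbb R$ are mutually singular
\cite[Section~5.3]{Rudin}. Hence the total variation of a polynomial in
$\omega$ is the sum of the moduli of its coefficients.

Let $p(s)=1+s-s^2$ and $h=\delta_{1/2}*p(\omega)$, a real measure on
$[0,1]$. The loop $Hv=h*v$ is realized by the transport equation of
Section~\ref{sec:funnel}. The maximum of $|p|$ on the unit circle is
$\sqrt5$, so $5^{n/2}\leq\|h^n\|\leq(2n+1)5^{n/2}$. The Fourier transform of
$\omega$ takes its values in $[-1,1]$, where $|p|\leq5/4$. Therefore
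\[
 \|G\|_{\mathrm H^\infty}\leq\tfrac54,\qquad r(H)=\sqrt5,\qquad
 \|H\|_\infty=3 .
\]
The exact condition is $L<1/\sqrt5$. The $\L^\infty$ small-gain condition
covers only $L<1/3$. The $\mathrm H^\infty$-condition admits all
$L\in[1/\sqrt5,4/5)$, although for these values a complex linear feedback
destroys BIBO stability.
\end{example}

\section{Locally Lipschitz nonlinearities on interpolation spaces}
\label{sec:interp}

We now adopt the hypotheses of \cite[Theorem~4.5]{HHSW} on the linear part.

\begin{assumption}\label{ass:HHSW}
The operator $A$ generates an exponentially stable $C_0$-semigroup $T$ on
the Banach space $X$. Either $\alpha=0$, or $T$ is analytic and
$0<\alpha<1$. The space $X_\alpha=D((-A)^\alpha)$ has the norm
$\|x\|_\alpha=\|(-A)^\alpha x\|$. We have $B\in\mathcal L(U,X_{\alpha-1})$,
and $(-A)^\alpha B$ is an $\L^\infty$-admissible control operator. The
extended node
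$\Sigma(A,[\begin{smallmatrix}B&I\end{smallmatrix}],
[\begin{smallmatrix}C\\ I\end{smallmatrix}])$ is $\L^\infty$-BIBO stable.
\end{assumption}

By \cite[Remark~4.4]{HHSW}, this node remains BIBO stable when its second
output $z=x$ is measured in $X_\alpha$. We are thus in the situation of
Section~\ref{sec:def} with
\[
 W=X,\qquad Z=X_\alpha,\qquad(Hv)(t)=\int_0^tT(t-s)v(s)\d s .
\]
Put $C_{2,p}=\|H\|_p$ for $1\leq p\leq\infty$. For $p=\infty$ this is the
admissibility constant $C_{2,\infty}$ of \cite{HHSW}.

\begin{theorem}\label{thm:interp}
Let Assumption~\ref{ass:HHSW} hold.
\begin{enumerate}
\item Let $f\colon X_\alpha\to X$ be Lipschitz on bounded sets, with
$\|f(x)\|\leq L\|x\|_\alpha+c$ for all $x$. If $LC_{2,p}<1$ for some
$p\in[1,\infty]$, then the system $\dot x=Ax+Bu+f(x)$ with output $y$ is
$\L^\infty$-BIBO stable. Estimate \eqref{eq:bibo} holds for every mild
solution in the sense of \cite{HHSW} with $x(0)=0$ and locally bounded
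input.
\item If $X$ is a complex Hilbert space, then
\[
 \min_{1\leq p\leq\infty}C_{2,p}=C_{2,2}
 =\sup_{s\in\mathrm i\mathbb R}\|(-A)^\alpha(sI-A)^{-1}\| .
\]
This constant is optimal for each $A$ and $\alpha$. If $LC_{2,2}>1$, then
BIBO stability fails for $B=I$, $y=x\in X_\alpha$ and some
$f\in\mathcal L(X_\alpha,X)$ with $\|f\|\leq L$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are $M_\alpha,\delta>0$ such that $\|(-A)^\alpha T(s)\|$ is bounded by
the integrable function $\kappa_0(s)=M_\alpha s^{-\alpha}\e^{-\delta s}$.
Hence $\|Hv\|\leq\kappa_0*\|v\|$.

1. By \eqref{eq:young} and Proposition~\ref{prop:Lp},
$\gamma(H)\leq C_{2,p}$ for finite $p$. For $p=\infty$ this holds by
definition. The norm of $H$ on $[0,\tau]$ is at most
$\int_0^\tau\kappa_0(s)\d s$, which tends to zero with $\tau$. So parts 1
and 3 of Proposition~\ref{prop:smallgain} apply.

In \cite{HHSW}, a mild solution is only required to have
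$\psi=\|f(x(\cdot))\|$ locally integrable. It remains to show that $\psi$ is
locally bounded. On $[0,t]$, the variation of constants formula gives
$\psi\leq c_3+L\kappa_0*\psi$ for some constant $c_3$. Choose $\beta>0$ such
that $\kappa_1(s)=L\e^{-\beta s}\kappa_0(s)$ has $\L^1$-norm at most $1/2$,
and put $\psi_1(s)=\e^{-\beta s}\psi(s)$. Iteration gives
$\psi_1\leq2c_3+\kappa_1^{*n}*\psi_1$ on $[0,t]$. The last term tends to
zero in $\L^1([0,t])$, so $\psi_1\leq2c_3$. Hence the mild solution is a
solution in the sense of Definition~\ref{def:sol}.

2. Assumption~\ref{ass:loop} holds with $H_1=0$, and
$G(s)=(sI-A)^{-1}\in\mathcal L(X,X_\alpha)$. By Lemma~\ref{lem:L2},
\eqref{eq:chain} and the proof of part~1, we have for every $p$
\[
 C_{2,2}\leq\|G\|_{\mathrm H^\infty}\leq r(H)\leq\gamma(H)\leq C_{2,p}.
\]
For $p=2$ all these numbers coincide. By the maximum principle,
$\|G\|_{\mathrm H^\infty}$ is the stated supremum. The choice $B=I$,
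$y=x\in X_\alpha$ satisfies Assumption~\ref{ass:HHSW} and gives
\eqref{eq:test}. Optimality therefore follows from part~2 of
Theorem~\ref{thm:main}.
\end{proof}

For globally Lipschitz $f$ and $p=\infty$, part~1 is
\cite[Theorem~4.5]{HHSW}. Already for the heat equation, the range of $L$
can grow by an arbitrarily large factor.

\begin{example}
Let $A$ be the Dirichlet Laplacian on $\L^2(0,\pi)$, with orthonormal
eigenfunctions $\phi_n$ and eigenvalues $-n^2$. For every $\alpha\in[0,1)$,
\[
 C_{2,2}=\sup_{n\geq1}\ \sup_{s\in\mathrm i\mathbb R}
 \frac{n^{2\alpha}}{|s+n^2|}=1 .
\]
Define $v(1-s)=\phi_{2^j}$ for $4^{-j-1}<s\leq4^{-j}$ and $j\geq0$. Then
\[
 C_{2,\infty}^2\geq\|(Hv)(1)\|_\alpha^2
 =(\e^{-1/4}-\e^{-1})^2\sum_{j\geq0}16^{-j(1-\alpha)}
 \geq\frac1{25(1-\alpha)} .
\]
The condition $LC_{2,\infty}<1$ thus forces $L<5\sqrt{1-\alpha}$, which
tends to zero as $\alpha\to1$. Theorem~\ref{thm:interp} allows every $L<1$.
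\end{example}

\section{Funnel control of a reactor with nonlinear recycle}
\label{sec:funnel}

All signals in this section are real. We need the following special case of
the funnel theorem of \cite{IRS,BLR}, see also \cite[Section~6.1]{HHSW}.

\begin{theorem}[\cite{IRS,BLR}]\label{thm:funnel}
Let $a_2>0$. Let
$S\colon\mathcal C(\Rp)\to\L^\infty_{\rm loc}(\Rp)$ satisfy
$S(0)\in\L^\infty(\Rp)$ and, for some constant $K_S$,
\begin{equation}\label{eq:S}
 \|S(y_1)-S(y_2)\|_{\infty,t}\leq K_S\|y_1-y_2\|_{\infty,t}
\end{equation}
for all $y_1,y_2$ and $t>0$. Let $y_{\rm ref},\phi\in W^{1,\infty}(\Rp)$
with $\inf\phi>0$, and let $\phi(0)|y_0-y_{\rm ref}(0)|<1$. Then the closed
loop
\begin{equation}\label{eq:funnel}
 \dot y=S(y)+a_2u,\quad y(0)=y_0,\qquad
 u=-\frac{y-y_{\rm ref}}{1-\phi^2(y-y_{\rm ref})^2}
\end{equation}
has a global solution. The signals $u$ and $y$ are bounded, and
$|y-y_{\rm ref}|\leq1/\phi-\eps$ for some $\eps>0$.
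\end{theorem}

The example in \cite{HHSW} couples a stirred tank to a tubular reactor with
dispersion. We consider a variant without dispersion, in which the
nonlinearity acts at the boundary:
\begin{equation}\label{eq:reactor}
 \left\{\begin{aligned}
 \partial_tx(\zeta,t)&=-\partial_\zeta x(\zeta,t),\qquad
   x(\zeta,0)=x_0(\zeta),\qquad\zeta\in(0,1],\\
 x(0,t)&=y(t)+f_0\Big(\int_{[0,1]}x(\zeta,t)\d h(\zeta)\Big),\\
 \dot y(t)&=a_1y(t)+a_2u(t)+Rx(1,t).
 \end{aligned}\right.
\end{equation}
Here $h$ is a finite real measure on $[0,1]$, $x_0$ is a bounded Borel
function, $a_1,R\in\mathbb R$ and $a_2>0$. The transport equation is solved
along characteristics. Since the nonlinearity acts through an unbounded
operator, \cite[Theorem~4.5]{HHSW} does not apply.

\begin{prop}
Let $f_0\colon\mathbb R\to\mathbb R$ have Lipschitz constant $L$, with
$L\rho(h)<1$. Let $y_{\rm ref}$, $\phi$ and $y_0$ be as in
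Theorem~\ref{thm:funnel}. Then the conclusions of that theorem hold for
\eqref{eq:reactor} under the controller in \eqref{eq:funnel}.
\end{prop}

\begin{proof}
Regard $y$ as the input of the transport equation, and put $b=x(0,\cdot)$.
The integral in \eqref{eq:reactor} equals $h*b+d_1$, and
$x(1,\cdot)=\delta_1*b+d_2$, where
\[
 d_1(t)=\int_{(t,1]}x_0(\zeta-t)\d h(\zeta),\qquad d_2(t)=x_0(1-t)
\]
for $t<1$, and $d_1(t)=d_2(t)=0$ for $t\geq1$. Both functions are bounded.

Consider the transport node on $\L^2(0,1)$ with boundary input $b=y+v$ and
the outputs $\delta_1*b$ and $z=h*b$. It is BIBO stable, its loop operator
is $Hv=h*v$, and $r(H)=\rho(h)$. The nonlinearity $f(t,z)=f_0(z+d_1(t))$
satisfies \eqref{eq:lip}. By Theorem~\ref{thm:main} and
Remark~\ref{rem:real}, the operator $S(y)=a_1y+R(\delta_1*b+d_2)$ is well
defined and satisfies \eqref{eq:S}, and $S(0)$ is bounded. Now
Theorem~\ref{thm:funnel} applies.
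\end{proof}

For $h=\delta_{1/3}+\delta_{2/3}-\delta_1$, Corollary~\ref{cor:circle} gives
$\rho(h)=\sqrt5$, while $\|h\|=3$. Funnel control is thus feasible for
$L<1/\sqrt5$. The same range is obtained for the measure of
Example~\ref{ex:WP}.

\section{Conclusion and open questions}\label{sec:ccl}

For a BIBO stable extended system whose loop acts between complex Hilbert
spaces and satisfies Assumption~\ref{ass:loop}, the condition $Lr(H)<1$ is
necessary and sufficient for BIBO stability of the loop under all possibly
time-varying nonlinearities satisfying \eqref{eq:lip}. In the Hilbert space
case of \cite[Theorem~4.5]{HHSW}, it becomes a resolvent bound on the
imaginary axis.

Three questions are not settled here. For real scalars, and for Banach
spaces $W$ and $Z$, our conditions are sufficient but we do not claim that
they are necessary. For infinite-dimensional Hilbert spaces $W$ and $Z$, we
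have not determined the threshold without Assumption~\ref{ass:loop}; the
examples in \cite{AW} show that scalar subsystems need not even detect BIBO
stability of a linear system. Finally, nonlinearities of superlinear growth
need sign conditions and are outside the scope of this note.

\end{document}
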